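# Weak Convergence of the Inertial Forward-Backward Algorithm with Moving Point Projection for Unbounded Inertia, Long Steps and Vanishing Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ungchittrakool, Plubtieng, Tansee and Thammasiri proved that their moving point projection algorithm converges weakly to a zero of $U+V$, where $U$ is $\alpha$-inverse strongly monotone and $V$ is maximally monotone. They assume inertia $0\le\theta_n\le\theta<1$, weights with $\limsup\alpha_n<1$, and steps $r_n$ in a compact subset of $(0,2\alpha)$. We relax all three restrictions without changing the algorithm. Weak convergence holds when the steps stay uniformly below an explicit ceiling between $2\alpha$ and $4\alpha$ and
$$\sum_{n=1}^\infty\frac{(1-\alpha_n)r_n^2}{1+\sqrt{1-\alpha_n}\,|\theta_n|}=\infty .$$
Here $\{\theta_n\}$ may be any bounded real sequence. It may also be unbounded if $\inf\alpha_n>0$ and $r_{n+1}/r_n$ is bounded. The ceiling is optimal when inertia of either sign is allowed. The series condition is necessary in the whole original range of inertia, and in an explicit range of unbounded inertia. Under the original assumptions on $\alpha_n$ and $r_n$, every nondecreasing sequence $\theta_n\ge0$ with $\sum1/(1+\theta_n)=\infty$ is admissible. Finally, if $U$ and $V$ are monotone and Lipschitz, $\alpha_n=0$, and the inertia is bounded and at least $1$, then every square summable sequence of positive steps gives weak convergence, without inverse strong monotonicity.

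**MSC:** 47H05, 47H09, 47J25, 90C25

**Keywords:** Inclusion problem; forward-backward algorithm; metric projection; unbounded inertia; vanishing step sizes

## 1. Introduction

In this paper $H$ is a real Hilbert space, $I$ is its identity mapping, and $\mathbb N=\{1,2,\dots\}$. For $A:H\to2^H$, we write $G(A)$ for the graph and $J_r^A=(I+rA)^{-1}$ for the resolvent. Given a monotone $U:H\to H$ and a maximally monotone $V:H\to2^H$, we consider the problem
$$\text{find } z^*\in H \text{ such that } 0\in(U+V)z^*. \tag{1.1}$$
Its solution set is denoted by $Z$ and is assumed nonempty throughout. The operator $U$ is *$\alpha$-inverse strongly monotone*, with $\alpha>0$, if
$$\langle Ux-Uy,x-y\rangle\ge\alpha\|Ux-Uy\|^2\quad\text{for all }x,y\in H.$$

The basic method for (1.1) is the forward-backward iteration [9, 12]
$$x_{n+1}=J_{r_n}^V(I-r_nU)x_n. \tag{1.2}$$
In 1978, Brézis and Lions [6] showed that for $U=0$ it converges weakly as soon as $\sum r_n^2=\infty$. For Mann's iteration, the corresponding condition on the weights is $\sum\alpha_n(1-\alpha_n)=\infty$ [14].

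In 2001, Alvarez and Attouch [1] added the extrapolation $y_n=x_n+\theta_n(x_n-x_{n-1})$ to the proximal point method. Lorenz and Pock [10] later did the same for (1.2). In both works $\theta_n<1$.

Another line of work, which includes the method of Solodov and Svaiter [15], projects $x_n$ onto a half-space containing $Z$. Giselsson [8] used such projections, without inertia, to reach steps up to $4\alpha$. Bùi and Combettes [7, Theorem 4.2 and Remark 4.4] allowed the half-space to be built at any point $y_n$ with $y_n-x_n\to0$, and observed that this covers every bounded inertial sequence. Alves et al. [2] obtained strong convergence for bounded inertia by projecting the initial point onto an intersection of two half-spaces. The convergence theorems of [2, 7] require steps bounded away from zero.

Recently, Ungchittrakool et al. [17] introduced the I-FB-MPP Algorithm. It starts from $x_0,x_1\in H$ and reads
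$$\begin{cases} y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\alpha_nx_n+(1-\alpha_n)J_{r_n}^V(I-r_nU)y_n,\\ C_{n+1}=\left\{z\in H\ \middle|\ \begin{array}{r}\|z_n-z\|^2\le\|x_n-z\|^2+(1-\alpha_n)\theta_n^2\|x_n-x_{n-1}\|^2\\ +2\theta_n(1-\alpha_n)\langle x_n-z,x_n-x_{n-1}\rangle\end{array}\right\},\\ x_{n+1}=P_{C_{n+1}}x_n,\end{cases} \tag{1.3}$$
where $P_C$ is the metric projection onto $C$. For an $\alpha$-inverse strongly monotone $U$, their Theorem 3.2 gives weak convergence to a point of $Z$ when $0\le\theta_n\le\theta<1$ and
$$\limsup_{n\to\infty}\alpha_n<1,\qquad 0<\inf_n r_n\le\sup_n r_n<2\alpha. \tag{1.4}$$

Motivated by these works, we ask how far the parameters of (1.3) can go. We prove three convergence theorems.

1. Theorem 3.2 replaces the hypotheses of [17] by a step ceiling larger than $2\alpha$ and one divergent series. It covers all bounded inertia. It covers unbounded inertia when $\inf\alpha_n>0$ and $r_{n+1}/r_n$ is bounded.
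2. Theorem 3.6 keeps (1.4), so that $\alpha_n=0$ is allowed. It admits every nondecreasing $\theta_n\ge0$ with $\sum1/(1+\theta_n)=\infty$, for instance $\theta_n=n$.
3. Theorem 3.7 treats monotone Lipschitz $U$ and $V$, with $\alpha_n=0$ and bounded inertia $\theta_n\ge1$. It gives convergence for all square summable steps, including summable ones. For such steps, every inertial sequence allowed in [17] fails on some problem of this class.

Section 4 shows in what sense these conditions are sharp. To our knowledge, earlier theorems on inertial forward-backward methods for (1.1) cover neither inertia prescribed to tend to infinity nor prescribed summable steps. We make no claim about norm convergence. Our residual estimates concern (1.3) itself, and other algorithms, such as that of [4], have faster rates.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $a^+=\max\{a,0\}$. For a maximally monotone operator $A$, define the residual
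$$R(x)=\|x-J_1^Ax\|.$$
From Section 3 on, $A=U+V$ with $U$ monotone and Lipschitz. This sum is maximally monotone [3].

**Lemma 2.1** ([3]). *The function $R$ is $1$-Lipschitz, and $R(q)\le\|b\|$ for all $(q,b)\in G(A)$. If $R(x_n)\to0$, then every weak cluster point of $\{x_n\}$ is a zero of $A$.*

**Lemma 2.2** ([11]). *Suppose that $\lim\|x_n-z\|$ exists for every $z$ in a nonempty set $C\subseteq H$, and that $C$ contains all weak cluster points of $\{x_n\}$. Then $\{x_n\}$ converges weakly to a point of $C$.*

**Lemma 2.3** ([3, 18]). *Let $\xi_n,\eta_n,\varepsilon_n\ge0$ with $\sum\varepsilon_n<\infty$.*

1. *If $\xi_{n+1}\le(1+\varepsilon_n)\xi_n-\eta_n$, then $\{\xi_n\}$ converges and $\sum\eta_n<\infty$.*
2. *If $\xi_n\le(1-\mu_n)\xi_{n-1}+\varepsilon_n$, where $\mu_n\in[0,1]$ and $\sum\mu_n=\infty$, then $\xi_n\to0$.*

**Lemma 2.4** ([5, Théorème 3.1]). *Let $A$ be maximally monotone and $(q,b)\in G(A)$. There is a Lipschitz curve $u:[0,\infty)\to H$ with $u(0)=q$ such that $-u'(t)\in Au(t)$ and $\|u'(t)\|\le\|b\|$ for almost every $t$. For every $t$, the set $Au(t)$ contains an element of norm at most $\|b\|$.*

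Comparing an iteration with this flow is a classical device; see the survey [13]. We need the following form of it.

**Lemma 2.5.** *Let $A$ be maximally monotone. For $m\le k<n$, let $x_{k+1}=x_k-\tau_ka_k+e_k$, where $\tau_k\ge0$ and $(p_k,a_k)\in G(A)$. Then*
$$R(x_n)\le2R(x_m)+\sum_{k=m}^{n-1}\|e_k\|+\Big(2\sum_{k=m}^{n-1}c_k\Big)^{1/2},$$
*where $c_k=\tau_k\big(\|a_k\|+R(x_m)\big)\big(\|x_k-p_k\|+\tau_k\|a_k\|\big)$.*

*Proof.* Apply Lemma 2.4 with $q=J_1^Ax_m$ and $b=x_m-q$. Then $\|u'(t)\|\le R(x_m)$ almost everywhere, and $R(u(t))\le R(x_m)$ for all $t$ by Lemma 2.1.

Put $T_m=0$, $T_{k+1}=T_k+\tau_k$ and $D_k=\|x_k-u(T_k)\|$, so that $D_m=R(x_m)$. On $[T_k,T_{k+1}]$, let $X(t)=x_k-(t-T_k)a_k$. Monotonicity gives $\langle a_k+u',p_k-u\rangle\ge0$. Hence, almost everywhere,
$$\frac12\frac{d}{dt}\|X-u\|^2=-\langle a_k+u',X-u\rangle\le\|a_k+u'\|\,\|X-p_k\|.$$
Integration yields $D_{k+1}\le(D_k^2+2c_k)^{1/2}+\|e_k\|$. By induction,
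$$D_n\le\Big(D_m^2+2\sum_{k=m}^{n-1}c_k\Big)^{1/2}+\sum_{k=m}^{n-1}\|e_k\|.$$
The claim follows from $R(x_n)\le R(u(T_n))+D_n$. ∎

The last tool is a known property of the forward-backward step; see [16].

**Lemma 2.6.** *Let $U$ be $\alpha$-inverse strongly monotone, $r>0$, $p=J_r^V(y-rUy)$ and $g=y-p$. Then*
$$\langle g/r-b,\,p-q\rangle\ge-\frac{\|g\|^2}{4\alpha}\quad\text{for all }(q,b)\in G(U+V).$$

*Proof.* We have $g/r-Uy\in Vp$ and $b-Uq\in Vq$. So the left side is at least
$$\langle Uy-Uq,p-q\rangle\ge\alpha\|Uy-Uq\|^2-\langle Uy-Uq,g\rangle\ge-\frac{\|g\|^2}{4\alpha}.\qquad∎$$

## 3. Main results

From now on, $\theta_n\in\mathbb R$, $\alpha_n\in[0,1]$ and $r_n>0$. For the iteration (1.3) we set
$$\lambda_n=1-\alpha_n,\qquad d_n=x_n-x_{n-1},\qquad w_n=\theta_nd_n,\qquad \bar r=\sup_n r_n,$$
$$p_n=J_{r_n}^V(y_n-r_nUy_n),\qquad g_n=y_n-p_n,\qquad v_n=g_n/r_n,$$
$$h_n=\lambda_n\|g_n-w_n\|^2-\|w_n\|^2.$$
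Note that $x_n-p_n=g_n-w_n$. We call the index $n$ *active* if $h_n>0$. In that case $\lambda_n>0$ and $g_n\ne0$, and we put
$$t_n=\frac{h_n}{2\|g_n\|^2},\qquad s_n=\frac{\langle w_n,g_n\rangle}{\|g_n\|^2}.$$
At all other indices we put $t_n=0$.

**Lemma 3.1.** *The iteration (1.3) is well defined for all parameters, and $x_{n+1}=x_n-t_ng_n$. Moreover,*
$$\lambda_n\|g_n\|^2\le4\|d_{n+1}\|\|g_n\|+4\|w_n\|^2, \tag{3.1}$$
$$\lambda_n\|g_n\|\le4\|d_{n+1}\|+2\sqrt{\lambda_n}\,\|w_n\|, \tag{3.2}$$
$$\|d_{n+1}\|\le\lambda_n\big(\tfrac12\|g_n\|+\|w_n\|\big), \tag{3.3}$$
$$\|w_n\|\le\sqrt{\lambda_n}\,(\|g_n\|+\|w_n\|)\quad\text{if }h_n\ge0. \tag{3.4}$$
*At an active index we have $0<t_n\le\frac12-s_n$, with equality on the right if $\lambda_n=1$, and for every $z\in H$,*
$$\|x_n-z\|^2-\|x_{n+1}-z\|^2=t_n\|g_n\|^2(2-2s_n-t_n)+2t_n\langle g_n,p_n-z\rangle. \tag{3.5}$$

*Proof.* In the inequality defining $C_{n+1}$, the right side equals $\alpha_n\|x_n-z\|^2+\lambda_n\|y_n-z\|^2$. The left side equals
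$$\alpha_n\|x_n-z\|^2+\lambda_n\|p_n-z\|^2-\alpha_n\lambda_n\|x_n-p_n\|^2.$$
Subtracting, we obtain
$$C_{n+1}=\{z\in H\mid\lambda_n(h_n-2\langle g_n,x_n-z\rangle)\le0\}.$$
If $h_n\le0$, this closed convex set contains $x_n$. If $h_n>0$, it is a half-space, and the projection of $x_n$ onto it is $x_n-t_ng_n$. In both cases $2\|d_{n+1}\|\|g_n\|=h_n^+$.

Now (3.1) follows from
$$\lambda_n\|g_n\|^2\le2\lambda_n\|g_n-w_n\|^2+2\|w_n\|^2=2h_n+4\|w_n\|^2.$$
Multiplying (3.1) by $\lambda_n$ and solving the quadratic inequality for $\lambda_n\|g_n\|$ gives (3.2). The identity
$$h_n=\lambda_n\big(\|g_n\|^2-2\langle g_n,w_n\rangle\big)-(1-\lambda_n)\|w_n\|^2$$
gives (3.3) and the assertion about $t_n$. Inequality (3.4) is immediate from the definition of $h_n$. Finally, (3.5) follows by expanding the square and using $\langle g_n,x_n-p_n\rangle=(1-s_n)\|g_n\|^2$. ∎

For $\lambda\in(0,1]$ and $\theta\in[0,\infty)$, define
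$$\rho(\lambda,\theta)=4-\frac{2\lambda(1+2\theta)}{1+\lambda\theta+\sqrt{1+2\lambda\theta+\lambda\theta^2}},\qquad \rho(\lambda,\infty)=\lim_{\theta\to\infty}\rho(\lambda,\theta)=\frac4{1+\sqrt\lambda}.$$
This function decreases in $\lambda$, and $\rho(1,\theta)=2+\frac1{1+\theta}$. Thus $\rho>2$ except at $(1,\infty)$, where $\rho=2$.

**Theorem 3.2.** *Let $U$ be $\alpha$-inverse strongly monotone and $V$ be maximally monotone, with $Z\ne\emptyset$. Let $\lambda\in(0,1]$ and $\theta\in[0,\infty]$ satisfy $1-\alpha_n\le\lambda$ and $|\theta_n|\le\theta$ for all $n$. If $\theta=\infty$, suppose also that $\lambda<1$ and $\sup_n r_{n+1}/r_n<\infty$. Assume that*

1. $\sup_n r_n<\rho(\lambda,\theta)\,\alpha$;
2. $\displaystyle\sum_{n=1}^\infty\gamma_n=\infty$, *where* $\displaystyle\gamma_n=\frac{(1-\alpha_n)r_n^2}{1+\sqrt{1-\alpha_n}\,|\theta_n|}$.

*Then every sequence generated by (1.3) converges weakly to a point of $Z$. Moreover, $R(x_n)\to0$ and*
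$$\min_{1\le k\le n}R(x_k)=o\big((\gamma_1+\dots+\gamma_n)^{-1/2}\big).$$

Two difficulties are absent from [17]. When $r_n>2\alpha$, the forward-backward map need not be nonexpansive, so we cannot rely on $Z\subseteq C_{n+1}$. When $\gamma_n\to0$, summability estimates control only a subsequence of the residuals. The next two lemmas deal with these points in turn.

**Lemma 3.3.** *Let $U$ be $\alpha$-inverse strongly monotone. Suppose that $\lambda_n\le\lambda$, $|\theta_n|\le\theta$ and $\bar r<\rho(\lambda,\theta)\alpha$, where $\lambda\in(0,1]$ and $\theta\in[0,\infty]$ are arbitrary. Then $\lim\|x_n-z\|$ exists for every $z\in Z$, and*
$$\sum_{n=1}^\infty\|d_{n+1}\|\big(\|d_{n+1}\|+\|g_n\|\big)<\infty. \tag{3.6}$$

*Proof.* Fix $z\in Z$ and let $n$ be active. By (3.5) and Lemma 2.6 with $(q,b)=(z,0)$,
$$\|x_n-z\|^2-\|x_{n+1}-z\|^2\ge t_n\|g_n\|^2\Big(2-\frac{\bar r}{2\alpha}-2s_n-t_n\Big). \tag{3.7}$$
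Since $h_n\le\lambda\|g_n-w_n\|^2-\|w_n\|^2$ and $\|w_n\|\ge|s_n|\|g_n\|$, we have
$$t_n\le\varphi(s_n),\qquad\text{where }\varphi(s)=\frac\lambda2-\lambda s-\frac{1-\lambda}2s^2.$$
Let $s_*>0$ be any number with $t_*:=\varphi(s_*)\ge0$. Then $s_*\le\frac12$, so $m:=-\varphi'(s_*)\in(0,1]$. By concavity,
$$t_n-t_*+m(s_n-s_*)\le0. \tag{3.8}$$

*Case $\theta=\infty$.* Take $s_*=\sqrt\lambda/(1+\sqrt\lambda)$. Then $t_*=0$ and $2-2s_*=\rho(\lambda,\infty)/2$. As $t_n>0$ and $m\le1$, (3.8) gives $s_n\le s_*-t_n$. With $c=\frac12(\rho(\lambda,\infty)-\bar r/\alpha)>0$, (3.7) implies
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c\|d_{n+1}\|\|g_n\|-\|d_{n+1}\|^2.$$
This also holds at inactive indices, and both claims follow.

*Case $\theta<\infty$.* By continuity, choose $\vartheta\in(\theta,\infty)$ with $c:=\frac12(\rho(\lambda,\vartheta)-\bar r/\alpha)>0$. Take
$$t_*=\frac{\lambda}{1+\lambda\vartheta+\sqrt{1+2\lambda\vartheta+\lambda\vartheta^2}},\qquad s_*=\vartheta t_*.$$
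The number $t_*$ is the positive root of $(1-\lambda)\vartheta^2t^2+2(1+\lambda\vartheta)t=\lambda$, which means that $t_*=\varphi(s_*)$. Also, $2-2s_*-t_*=\rho(\lambda,\vartheta)/2$.

Put $\beta=(2-m)/(1+m\vartheta)>0$. Comparing coefficients and then using (3.8), we find
$$\begin{aligned}2(s_n-s_*)+(t_n-t_*)&=\beta(s_n-\vartheta t_n)+(1+\beta\vartheta)\big(t_n-t_*+m(s_n-s_*)\big)\\&\le\beta(s_n-\vartheta t_n).\end{aligned}$$
Furthermore,
$$\begin{aligned}t_n\|g_n\|^2(s_n-\vartheta t_n)&=-\langle d_{n+1},w_n\rangle-\vartheta\|d_{n+1}\|^2\\&\le\frac\theta2\big(\|d_n\|^2-\|d_{n+1}\|^2\big)-(\vartheta-\theta)\|d_{n+1}\|^2.\end{aligned}$$
Set $E_n=\|x_n-z\|^2+\frac{\beta\theta}2\|d_n\|^2$. Inserting the last two estimates into (3.7) gives
$$E_{n+1}\le E_n-c\|d_{n+1}\|\|g_n\|-\beta(\vartheta-\theta)\|d_{n+1}\|^2.$$
This also holds at inactive indices, where $d_{n+1}=0$. Hence $\{E_n\}$ converges and (3.6) holds. Since $d_n\to0$, the sequence $\{\|x_n-z\|\}$ converges too. ∎

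Suppose now that $U$ is monotone and $L$-Lipschitz and that $\bar r<\infty$. In the setting of Theorem 3.2, one may take $L=1/\alpha$. Put
$$K=1+(1+L)\bar r,\qquad a_n=v_n+Up_n-Uy_n\in Ap_n.$$
By Lemma 2.1, $R(x_n)\le\|x_n-p_n\|+\|a_n\|$. Therefore
$$\|a_n-v_n\|\le L\|g_n\|,\qquad\|a_n\|\le K\|v_n\|,\qquad R(x_n)\le\|w_n\|+K\|v_n\|. \tag{3.9}$$
We also write
$$\Delta_n=\|d_{n+1}\|\big(\|d_{n+1}\|+\|g_n\|+\|w_n\|\big).$$

**Lemma 3.4.** *Let $U$ be monotone and $L$-Lipschitz, and let $\bar r<\infty$. If $\sum\Delta_n<\infty$ and $\liminf R(x_n)=0$, then $R(x_n)\to0$.*

*Proof.* Fix $\eta>0$. For a large $n$ with $R(x_n)>\eta$, choose $m\le n$ such that
$$R(x_{m-1})\le\eta<R(x_k)\quad\text{for }m\le k\le n.$$
Since $\liminf R(x_n)=0$, the index $m$ tends to infinity with $n$. Since $d_m\to0$, we may assume that $R(x_m)\le2\eta$. We write each step $k\in[m,n)$ in the form required by Lemma 2.5.

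If $\|v_k\|\ge\eta/(2K)$, take $\tau_k=t_kr_k=\|d_{k+1}\|/\|v_k\|$ and $e_k=\tau_k(a_k-v_k)$. Then $\tau_k\le2K\|d_{k+1}\|/\eta$ and $\tau_k\|a_k\|\le K\|d_{k+1}\|$. Consequently,
$$\|e_k\|\le2KL\Delta_k/\eta,\qquad c_k\le5K^2\Delta_k.$$

If $\|v_k\|<\eta/(2K)$, then $\|w_k\|\ge\eta/2$ by (3.9). Take $\tau_k=0$ and $e_k=d_{k+1}$. Then $\|e_k\|\le2\Delta_k/\eta$ and $c_k=0$.

Lemma 2.5 now gives
$$R(x_n)\le4\eta+\frac{2(1+KL)}\eta\sum_{k\ge m}\Delta_k+K\Big(10\sum_{k\ge m}\Delta_k\Big)^{1/2}.$$
Thus $\limsup R(x_n)\le4\eta$ for every $\eta>0$. ∎

**The proof of Theorem 3.2.** Write $R_n=R(x_n)$. By (3.9) and $\bar r\le K$,
$$r_nR_n\le K(\|g_n\|+\|w_n\|). \tag{3.10}$$
We claim that
$$\sum\Delta_n<\infty\qquad\text{and}\qquad\sum\gamma_nR_n^2<\infty. \tag{3.11}$$

First let $\theta<\infty$. Then (3.6) gives $\sum\|w_n\|^2<\infty$ and $\sum\Delta_n<\infty$. By (3.1), $\sum\lambda_n\|g_n\|^2<\infty$. Since $\gamma_n\le\lambda_nr_n^2$, the claim follows from (3.10).

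Next let $\theta=\infty$, so that $\lambda<1$. At active indices, (3.4) gives $\|w_n\|\le\|g_n\|/(1-\sqrt\lambda)$. At the others, $\Delta_n=0$. So $\sum\Delta_n<\infty$ by (3.6), and (3.10) yields
$$\sum r_nR_n\|d_{n+1}\|<\infty.$$
Because $R_n\le R_{n-1}+\|d_n\|$ and $r_n/r_{n-1}$ is bounded, we also have $\sum r_nR_n\|d_n\|<\infty$. By (3.10) and (3.2),
$$\lambda_nr_nR_n\le K\big(4\|d_{n+1}\|+3\sqrt{\lambda_n}\,|\theta_n|\,\|d_n\|\big).$$
Hence $\gamma_nR_n^2\le4Kr_nR_n(\|d_{n+1}\|+\|d_n\|)$, which proves (3.11).

Assumption (2) and (3.11) imply $\liminf R_n=0$. Lemma 3.4 then gives $R_n\to0$, and weak convergence follows from Lemmas 2.1, 2.2 and 3.3. Finally, for each fixed $m$,
$$\limsup_{n\to\infty}\Big(\sum_{k=1}^n\gamma_k\Big)\min_{k\le n}R_k^2\le\sum_{k\ge m}\gamma_kR_k^2.$$
Letting $m\to\infty$ proves the rate. ∎

**Remark 3.5.** The hypotheses of [17, Theorem 3.2] give $\bar r<2\alpha$ and $\liminf\gamma_n>0$, so that theorem is contained in the case $\lambda=1$, $\theta<1$. The following choices of $(\alpha_n,\theta_n,r_n)$ are now covered as well:
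$$(0,\ 0.9,\ 2.5\alpha),\qquad(0,\ 5,\ \alpha/\sqrt n),\qquad(3/4,\ n,\ 2.6\alpha).$$

Theorem 3.2 leaves out the pair $(\lambda,\theta)=(1,\infty)$, where $w_n$ is controlled by neither $d_n$ nor $g_n$. There we use a different idea: for $\theta_n\ge0$, the iterate $x_n$ is a running average of the points $y_k$.

**Theorem 3.6.** *Let $U$ be $\alpha$-inverse strongly monotone and $V$ be maximally monotone, with $Z\ne\emptyset$. Assume (1.4). Let $\{\theta_n\}\subseteq[0,\infty)$ be nondecreasing, with*
$$\sum_{n=1}^\infty\frac1{1+\theta_n}=\infty.$$
*Then every sequence generated by (1.3) converges weakly to a point of $Z$.*

*Proof.* Lemma 3.3 applies with $(\lambda,\theta)=(1,\infty)$. In particular, $\{x_n\}$ is bounded and $d_n\to0$. Fix $(q,b)\in G(A)$ and put $\ell(x)=\langle b,x-q\rangle$. We will show that
$$\limsup_{n\to\infty}\ell(x_n)\le0. \tag{3.12}$$

Let $n$ be active. Then $s_n<\frac12$, so $\langle g_n,x_n-p_n\rangle\ge\frac12\|g_n\|^2$. For $z\in Z$, Lemma 2.6 gives
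$$\langle g_n,x_n-z\rangle\ge\Big(\frac12-\frac{\bar r}{4\alpha}\Big)\|g_n\|^2.$$
Thus $g_n$ is bounded over the active indices. The same lemma gives
$$\ell(p_n)\le\langle v_n,p_n-q\rangle+\frac{\|g_n\|^2}{4\alpha}\le\langle v_n,x_n-q\rangle+\frac{\|g_n\|^2}{4\alpha}.$$
Since $y_n=p_n+g_n$ and $\inf r_n>0$, there is $M>0$ such that
$$\|g_n\|\le M\quad\text{and}\quad\ell(y_n)\le M\|g_n\|\qquad\text{for all active }n. \tag{3.13}$$

Next, monotonicity of $A$ at $q$ and $J_1^Ax$ gives $\ell(x)\le R(x)(\|b\|+\|J_1^Ax-q\|)$. Apply this at $x_{n+1}$ and use (3.10), (3.2) and (1.4). We obtain a constant $C$ such that, for large $n$,
$$\ell(x_n)\le\ell(x_{n+1})+\|b\|\|d_{n+1}\|\le C\big(\|d_{n+1}\|+\|d_{n+2}\|+\|w_{n+1}\|\big).$$
Fix $\varepsilon>0$ and put $\delta=\varepsilon/(2C)$. For large $n$, it follows that
$$\ell(x_n)>\varepsilon\quad\Longrightarrow\quad\theta_{n+1}\|d_{n+1}\|\ge\delta. \tag{3.14}$$

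Set $\mu_n=1/(1+\theta_n)$ and $\xi_n=(\ell(x_n)-\varepsilon)^+$. The definition of $y_n$ reads
$$x_n=(1-\mu_n)x_{n-1}+\mu_ny_n.$$
If $n$ is large and $\xi_n>0$, then (3.14) shows that $n$ is active and $\mu_{n+1}\le\|d_{n+1}\|/\delta$. As $\ell$ is affine, (3.13) gives
$$\begin{aligned}\xi_n&\le(1-\mu_n)\xi_{n-1}+M\mu_n\|g_n\|\\&\le(1-\mu_n)\xi_{n-1}+\frac M\delta\|d_{n+1}\|\|g_n\|+M^2(\mu_n-\mu_{n+1}).\end{aligned}$$
The final bound also holds when $\xi_n=0$. Its last two terms are nonnegative and summable, by (3.6) and the monotonicity of $\{\mu_n\}$. Lemma 2.3 (2) gives $\xi_n\to0$, which proves (3.12).

Every weak cluster point $\bar x$ therefore satisfies $\langle0-b,\bar x-q\rangle\ge0$ for all $(q,b)\in G(A)$. By maximality, $\bar x\in Z$, and Lemma 2.2 finishes the proof. ∎

When $\alpha_n=0$ and $\theta_n\ge1$, a displacement can be shorter than the previous one only if the direction of $g_n$ turns. For Lipschitz operators, this prevents the iteration from stalling, however small the steps are.

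**Theorem 3.7.** *Let $U,V:H\to H$ be monotone and Lipschitz, with $Z\neq\emptyset$. Assume that $\alpha_n=0$ and $1\le\theta_n\le\theta<\infty$ for all $n$, and that $\sum r_n^2<\infty$. Then every sequence generated by (1.3) converges weakly to a point of $Z$.*

*If in addition $\inf\theta_n>1$ and $\inf_n n^ar_n>0$ for some $a>0$, then*
$$\min_{1\le k\le n}\|(U+V)p_k\|=o\Big(\sqrt{\tfrac{\log n}{n}}\Big).$$

*Proof.* Let $L$ be a Lipschitz constant of both operators and fix $z\in Z$.

*Step 1: summability.* Since $\langle a_n,p_n-z\rangle\ge0$, (3.9) gives $\langle g_n,p_n-z\rangle\ge-Lr_n\|g_n\|\|p_n-z\|$. At active indices $t_n=\frac12-s_n$. So (3.5) yields, for all $n$,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|d_{n+1}\|^2-\|d_{n+1}\|\|g_n\|+2Lr_n\|d_{n+1}\|\|p_n-z\|.$$
We have $\|p_n-z\|\le\|x_n-z\|+\theta\|d_n\|+\|g_n\|$, and $L\theta r_n\le\frac18$ for large $n$. For such $n$, the last term above is at most
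$$\tfrac14\|d_{n+1}\|^2+4L^2r_n^2\|x_n-z\|^2+\tfrac18\big(\|d_{n+1}\|^2+\|d_n\|^2\big)+\tfrac14\|d_{n+1}\|\|g_n\|.$$
Thus $E_n=\|x_n-z\|^2+\frac18\|d_n\|^2$ satisfies
$$E_{n+1}\le(1+4L^2r_n^2)E_n-\tfrac12\|d_{n+1}\|\big(\|d_{n+1}\|+\|g_n\|\big).$$
By Lemma 2.3 (1), (3.6) holds and $\lim\|x_n-z\|$ exists. It follows that $\sum\Delta_n<\infty$. Using (3.1), we also see that $\{d_n\}$, $\{w_n\}$ and $\{g_n\}$ are square summable. Since $v_n=Uy_n+Vp_n$, the numbers $\delta_n=\|v_n-v_{n-1}\|$ are square summable too.

*Step 2: convergence.* Suppose that $n\ge2$ and $\|v_n\|,\|v_{n-1}\|\ge\varepsilon>0$. Let $\chi_n$ be the cosine of the angle between these two vectors. The vector $d_n$ is a nonpositive multiple of $v_{n-1}$, so Lemma 3.1 and the law of cosines give
$$\|d_{n+1}\|=\big(\tfrac12\|g_n\|+\theta_n\chi_n\|d_n\|\big)^+,\qquad\chi_n\ge1-\frac{\delta_n^2}{2\varepsilon^2}. \tag{3.15}$$
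If $\|v_n\|\ge\varepsilon$ for all large $n$, then eventually $d_n\ne0$ and
$$\|d_{n+1}\|\ge\Big(1-\frac{\delta_n^2}{2\varepsilon^2}\Big)\|d_n\|.$$
A tail product of these factors is positive, which contradicts $d_n\to0$. Hence $\liminf\|v_n\|=0$, and $\liminf R(x_n)=0$ by (3.9). Lemmas 3.4, 2.1 and 2.2 give weak convergence to a point of $Z$.

*Step 3: the rate.* Fix $\vartheta$ with $1<\vartheta<\inf\theta_n$. For large $n$, put
$$\varepsilon=\min_{n\le k\le2n}\|v_k\|,\qquad S_n=\sum_{k>n}\delta_k^2,$$
and suppose that $\varepsilon^2\ge1/n$. The constants $C_i$ below do not depend on $n$.

Call $k\in(n,2n]$ *turning* if $\theta_k\chi_k<\vartheta$. By (3.15), a turning index has $\delta_k^2\ge2\varepsilon^2(1-\vartheta/\inf_j\theta_j)$. So there are at most $C_1S_n/\varepsilon^2$ of them.

At every other index of $(n,2n]$, we have $\|d_{k+1}\|\ge\vartheta\|d_k\|+r_k\varepsilon/2$. A run of $j$ such indices therefore produces a displacement of length at least $\frac12\vartheta^{j-1}\varepsilon\min_{k\le2n}r_k$. Since $\{d_k\}$ is bounded, $j\le C_2\log n$. Counting the indices gives
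$$n\le\big(1+C_1S_n/\varepsilon^2\big)(1+C_2\log n),$$
and so $\varepsilon^2\le C_3S_n(\log n)/n$.

In all cases $\varepsilon^2\le\max\{1,C_3S_n\log n\}/n$. The rate follows from $S_n\to0$ and $\|(U+V)p_k\|\le K\|v_k\|$. ∎

**Corollary 3.8.** *Let $U$ be $\alpha$-inverse strongly monotone and $V:H\to H$ be monotone and Lipschitz, with $Z\neq\emptyset$. Let $\alpha_n=0$ and $1\le\theta_n\le\theta<\infty$. Then (1.3) converges weakly to a point of $Z$ for every sequence of positive steps with $\sup r_n<(2+\frac1{1+\theta})\alpha$.*

*Proof.* Use Theorem 3.2 if $\sum r_n^2=\infty$, and Theorem 3.7 otherwise. ∎

## 4. Examples and sharpness

In place of numerical tests, we give exact examples that mark the limits of the theorems. We identify $\mathbb R^2$ with $\mathbb C$, and a complex number with multiplication by that number.

**Example 4.1** (The step ceiling). *Let $\lambda\in(0,1]$, $\theta\in[0,\infty]$ and $r>\rho(\lambda,\theta)\alpha$. There are linear operators and constant parameters, with $r_n=r$, that satisfy all hypotheses of Theorem 3.2 except (1) and for which (1.3) diverges.*

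By the definition of $\rho(\lambda,\infty)$, it suffices to treat $\theta<\infty$. Take $\lambda_n=\lambda$ and $\theta_n=-\theta$. For a small $\phi>0$, let $\zeta=e^{i\phi}$ and let $t$ be the positive root of
$$2t=\lambda|1-\theta t\bar\zeta|^2-\theta^2t^2.$$
Define
$$\kappa=t\Big(\frac1{1-\zeta}+\theta\bar\zeta\Big),\qquad Q=\frac1\kappa,\qquad U=\frac1{\alpha(1+2i\operatorname{Im}\kappa)},\qquad V=\frac{Q-rU}{r(1-Q)}.$$
Since $\operatorname{Re}U=\alpha|U|^2$, the operator $U$ is $\alpha$-inverse strongly monotone. Completing a square gives
$$r|1-Q|^2\operatorname{Re}V=|Q|^2\Big(\operatorname{Re}\kappa-1+\frac r{4\alpha}-r\alpha\Big|\kappa U-\frac1{2\alpha}\Big|^2\Big).$$
We have $\frac1{1-\zeta}=\frac12+\frac i2\cot\frac\phi2$. As $\phi\to0$, it follows that
$$\operatorname{Re}\kappa\to1-\frac{\rho(\lambda,\theta)}4,\qquad\operatorname{Im}\kappa\to\infty,\qquad\kappa U\to\frac1{2\alpha}.$$
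Thus $\operatorname{Re}V>0$ for small $\phi$. Then $V$ is maximally monotone and $Z=\{0\}$.

The identity $(1+rV)(1-Q)=1-rU$ shows that $g_n=Qy_n$. If $x_n=\zeta x_{n-1}\ne0$, then $g_n=(1-\zeta)x_n/t$ and $w_n=\theta t\bar\zeta g_n$. Hence $t_n=t$ and $x_{n+1}=\zeta x_n$. So the divergent sequence $x_n=\zeta^n$ is generated by (1.3).

This example uses nonpositive inertia. With $\alpha_n=0$ and $\theta_n=\theta\ge0$, divergence occurs whenever $r\ge(2+\frac2{1+2\theta})\alpha$. To see this, take $H=\mathbb R$, $V=0$, $Ux=\frac{4(1+\theta)}{(1+2\theta)r}x$ and $x_n=(-1)^n$.

The next two examples use bounded steps and the rotation problem
$$H=\mathbb C,\qquad U=0,\qquad Vx=i\omega x,\qquad x_1=1, \tag{4.1}$$
where $\omega>0$ is small. Here $Z=\{0\}$, $g_n=\frac{i\omega r_n}{1+i\omega r_n}y_n$ and $\langle g_n,p_n\rangle=0$. By Lemma 3.1,
$$0\le|x_n|^2-|x_{n+1}|^2\le2|d_{n+1}|(|g_n|+|w_n|)\le2\lambda_n(|g_n|+|w_n|)^2. \tag{4.2}$$
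When $\lambda_n\le\lambda<1$, we put $B=2/(1-\sqrt\lambda)$ and take $\omega\bar r\le1/B$. Then (3.4) and $|g_n|\le\omega r_n(|x_n|+|w_n|)$ give
$$h_n\ge0\quad\Longrightarrow\quad|w_n|\le B\sqrt{\lambda_n}\,\omega r_n|x_n|\quad\text{and}\quad|g_n|\le2\omega r_n. \tag{4.3}$$

**Example 4.2** (Small steps). *Let $\bar r<\infty$ and $\sum\lambda_nr_n^2<\infty$. Suppose that $|\theta_n|\le\theta<1$ for all $n$, or that $\lambda_n\le\lambda<1$ for all $n$. Then, for small $\omega$ and $x_0=1$, the iterates for (4.1) do not converge to the solution.*

If $\lambda<1$, then (4.2) and (4.3) bound the total decrease of $|x_n|^2$ by $2(B+2)^2\omega^2\sum\lambda_nr_n^2$.

If $\theta<1$, then $|y_n|\le3$, so $\sum\lambda_n|g_n|^2=O(\omega^2)$. By (3.3), $|d_{n+1}|\le\frac12\lambda_n|g_n|+\theta|d_n|$. As $d_1=0$, Minkowski's inequality gives $\sum|d_n|^2=O(\omega^2)$. By (4.2), the total decrease is again $O(\omega^2)$.

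In both cases, $|x_n|\ge\frac12$ for all $n$ once $\omega$ is small.

**Example 4.3** (Large inertia). *Let $\lambda_n\le\lambda<1$. Suppose that $\{\lambda_n\}$ and $\{r_n\}$ are nonincreasing, that $r_n/r_{n+1}$ is bounded, and that $\sqrt{\lambda_n}\,|\theta_n|\ge8/(1-\sqrt\lambda)$ for all $n$. If $\sum\gamma_n<\infty$, then for some $\omega$ and $x_0$ the iterates for (4.1) do not converge to the solution.*

If $h_k\ge0$ and $h_{k+1}\ge0$, then $|d_{k+1}|=|w_{k+1}|/|\theta_{k+1}|$, together with (4.2) and (4.3), gives
$$|x_k|^2-|x_{k+1}|^2\le2B(B+2)\,\omega^2\,\frac{\sqrt{\lambda_{k+1}}\,r_kr_{k+1}}{|\theta_{k+1}|}\le C\omega^2\gamma_{k+1},$$
where $C$ depends only on the parameter sequences. We can therefore fix $\omega$ so small that
$$h_1,\dots,h_n\ge0\quad\Longrightarrow\quad|x_n|\ge\tfrac12.$$
It remains to find $x_0$ for which every $h_n$ is nonnegative.

Let $x_0=1-\sigma/\theta_1$ with $\sigma\ge0$, so that $w_1=\sigma$. By (3.3) and (3.4), $|d_{n+1}|$ is at most a constant times $|g_n|$. The update is thus continuous even where $g_n=0$, and all iterates depend continuously on $\sigma$. We construct nested compact intervals $I_n$ with two properties:

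- $h_1,\dots,h_n\ge0$ on $I_n$;
- $w_n=0$ at one endpoint of $I_n$, and $h_n=0$ at the other.

We have $h_1>0$ at $\sigma=0$, and $h_1<0$ for $\sigma>1$ by (4.3). Let $I_1$ run from $0$ to the first zero of $h_1$.

Suppose that $I_n$ is given. At the endpoint where $h_n=0$, we have $x_{n+1}=x_n\ne0$. So $w_{n+1}=0$ and $h_{n+1}>0$ there. At the endpoint where $w_n=0$, we have $t_n=\lambda_n/2$, and hence
$$|w_{n+1}|=\tfrac12|\theta_{n+1}|\lambda_n|g_n|>\tfrac14|\theta_{n+1}|\lambda_n\omega r_n|x_n|\ge B\sqrt{\lambda_{n+1}}\,\omega r_{n+1}|x_{n+1}|.$$
By (4.3), $h_{n+1}<0$ there. Let $I_{n+1}\subseteq I_n$ run from the first of these endpoints to the nearest zero of $h_{n+1}$ in $I_n$. This completes the induction, and any $\sigma\in\bigcap_nI_n$ gives the required $x_0$.

**Example 4.4** (Theorem 3.7 fails for set-valued $V$). *Let $H=\mathbb R^2$, $U=0$ and $V=\partial f$, where $f(\xi_1,\xi_2)=\max\{\xi_1,\xi_2,0\}$. Let $\alpha_n=0$ and $2\le\theta_n\le\theta<\infty$, and let $\{r_n\}$ be nonincreasing and summable. Then (1.3) can converge to a point outside $Z=(-\infty,0]^2$.*

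Let $e_1,e_2$ be the standard basis. Put $r_0=r_1$ and $\sigma_n=\frac12\sum_{j\ge0}(-1)^jr_{n+j}\ge0$, so that $\sigma_n+\sigma_{n+1}=r_n/2$. Choose $M>\sum_{n\ge1}r_n+(1+\theta)r_1$ and start from
$$x_1=(M+\sigma_1,M),\qquad x_0=x_1+\tfrac{r_0}2e_2.$$
Suppose that $n$ is odd, that $d_n=-\frac{r_{n-1}}2e_2$, and that the first coordinate of $x_n$ exceeds the second by $\sigma_n$. For $y_n$, this excess is $\sigma_n+\theta_nr_{n-1}/2\ge r_n$. Hence $g_n=r_ne_1\perp w_n$ and $d_{n+1}=-\frac{r_n}2e_1$. The same situation then holds at $n+1$ with the coordinates exchanged. The choice of $M$ keeps all coordinates of $x_n$, $y_n$ and $p_n$ positive and bounded away from zero throughout this induction. So $\{x_n\}$ converges to a point outside $Z$.

**Remark 4.5.** Say that a choice of parameters *always converges* if (1.3) converges weakly to a solution for all $H$, $U$, $V$ as in Theorem 3.2 and all $x_0,x_1$. Theorem 3.2 and Examples 4.2 and 4.3 give the following exact criteria.

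1. Let $1-\alpha_n\le\lambda$ and $|\theta_n|\le\theta<\infty$, with $\min\{\lambda,\theta\}<1$ and $\sup r_n<\rho(\lambda,\theta)\alpha$. The parameters always converge if and only if
$$\sum_{n=1}^\infty(1-\alpha_n)r_n^2=\infty.$$
This applies to every inertial sequence allowed in [17].

2. Let $r_n=rn^{-a}$, $1-\alpha_n=\lambda n^{-b}$ and $\theta_n=\vartheta n^c$, where $a,b,c\ge0$ and $0<\lambda<1$. Suppose that $0<r<4\alpha/(1+\sqrt\lambda)$ and $\sqrt\lambda\,\vartheta\ge8/(1-\sqrt\lambda)$. The parameters always converge if and only if
$$2a+\max\{b,\ b/2+c\}\le1.$$

3. Let $\alpha_n\in(0,1)$ and $r_n\in(0,2\alpha)$ be constant, and let $\{\theta_n\}$ be nondecreasing with $\theta_1$ as large as Example 4.3 requires. Then the condition $\sum1/(1+\theta_n)=\infty$ of Theorem 3.6 is necessary as well as sufficient.

## 5. Conclusion

The I-FB-MPP Algorithm converges weakly far outside the parameter range of [17]. Under the hypotheses of Theorems 3.2 and 3.6, the inertia may grow linearly. Theorem 3.2 also allows steps that exceed $2\alpha$ or tend to zero, and weights that tend to one. For monotone Lipschitz operators with $\alpha_n=0$ and square summable steps, a constant inertia $\theta\ge0$ guarantees convergence exactly when $\theta\ge1$, by Theorem 3.7 and Example 4.2.

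We have not settled three cases:

- the exact step ceiling for nonnegative inertia, which for $\alpha_n=0$ and $0\le\theta_n\le\theta$ lies between $(2+\frac1{1+\theta})\alpha$ and $(2+\frac2{1+2\theta})\alpha$;
- the exact lower condition on the steps when $\alpha_n=0$, $\theta_n\ge1$ and $V$ is set-valued;
- unbounded inertia combined with both $\liminf\alpha_n=0$ and vanishing steps.
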